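# Instance-Optimal Inference for Maximin Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximin effect summarizes the associations that persist across several high-dimensional regressions. Guo (2024) gave a confidence interval for its linear functionals, with asymptotic coverage and a length bound governed by the smallest eigenvalue of a Gram matrix. We determine the best possible interval at each individual distribution, up to a constant factor in the sample size. Our interval has finite-sample coverage and needs no condition on that eigenvalue. Under standard sparsity conditions, at every distribution and for every loading, it is contained in any other honest level $1-\alpha$ interval computed from a small fixed fraction of the data. The containment has probability at least $1-2\alpha$, up to an arbitrarily small loss. The competing interval may be tailored to the true distribution and may use the exact covariate laws. The optimal interval has an explicit geometric description. For one coefficient, its length can be as large as $n^{-1/4}$, and as small as $s\log p/n$ when the source effects cancel.

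## 1 Introduction

### 1.1 Problem formulation

When several studies address the same question, one wants to know which associations they share. Suppose that $L$ independent sources each supply i.i.d. observations from
$$Y_i^{(l)}=[X_i^{(l)}]^\top b_l+\epsilon_i^{(l)},\qquad \mathbf E(\epsilon_i^{(l)}\mid X_i^{(l)})=0,\qquad 1\le i\le n_l,\tag{1}$$
with sparse $b_l\in\mathbb R^p$. An independent target sample consists of $N_{\mathbb Q}$ i.i.d. covariate vectors $X_i^{\mathbb Q}$ with second moment matrix $\Sigma$. Write $B=(b_1,\dots,b_L)$ and $\Gamma=B^\top\Sigma B$, and let $\Delta^L$ be the probability simplex. The maximin effect maximizes the worst reward $\min_l(2b_l^\top\Sigma\beta-\beta^\top\Sigma\beta)$. It equals
$$\beta^*=B\gamma^*,\qquad \gamma^*\in\arg\min_{\gamma\in\Delta^L}\gamma^\top\Gamma\gamma,\tag{2}$$
and it is unique even when $\gamma^*$ is not (Meinshausen and Bühlmann, 2015; Guo, 2024). We study confidence intervals (CIs) for $w^\top\beta^*$, where $w\ne0$ is a given loading.

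Let $n=\min\{n_1,\dots,n_L,N_{\mathbb Q}\}$ and $\Lambda=\lambda_{\min}(\Gamma)$, and let $s$ bound the sparsity. Theorem 2 of Guo (2024) treats fixed $L$, $\Lambda>0$ and source samples much larger than $(s\log p)^2$. It shows that a union of resampled intervals has asymptotic coverage at least $1-\alpha-\alpha_0$, where $\alpha_0$ is a screening level. If also $N_{\mathbb Q}\gtrsim\max\{n_1,\dots,n_L,p\}$ and $\Lambda\gtrsim\sqrt{\log p/n}$, then with probability tending to one the length is at most
$$C\max\{1,\Lambda^{-1}\}\,\|w\|_2/\sqrt n.\tag{3}$$

This leaves open how short a valid interval can be for the studies actually at hand. A minimax rate over a class would not settle that question, because distributions with the same $\Lambda$ can differ in difficulty by a power of $n$.

### 1.2 Our results and contribution

Call an interval *honest* if its coverage is at least $1-\alpha$ throughout the model. To each distribution $P$ and loading $w$ we attach explicit deterministic intervals $I_n(P,K)$, which increase with a scale $K$. The contributions are as follows.

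1. We construct an interval that is honest in finite samples whenever $n\ge C_0s\log p$. It allows singular $\Gamma$, heteroscedastic errors and $N_{\mathbb Q}\ll p$. With high probability it lies inside $I_n(P,K)$ for a large constant $K$ (Theorem 1).
2. Every honest interval is likely to contain $I_n(P,\kappa)$ for a small constant $\kappa$. This lower bound holds at each $P$ separately, including non-Gaussian ones (Theorem 2).
3. Consequently, one procedure is optimal at all these distributions and for all loadings. With probability at least $1-2\alpha-\eta$, it is contained in any honest interval that uses $n/C$ observations per source (Theorem 3). The factor $C$ cannot be replaced by one (Proposition 2).

As in Guo (2024), $L$ is fixed. Our construction requires upper bounds on the sparsity and on the regularity constants of the model.

### 1.3 Related works

The closest work is Guo (2024). Earlier, Rothenhäusler, Meinshausen and Bühlmann (2016) obtained low-dimensional confidence regions from asymptotic normality. Guo, Wang, Hu and Bach (2025) extended perturbation inference to the cross-entropy loss. Canen and Song (2025) invert first-order conditions to obtain confidence sets for simplex weights, and we also invert such conditions. Takatsu and Kuchibhotla (2025) give honest sets whose diameter adapts to the curvature of an objective. To our knowledge, no earlier work gives matching upper and lower bounds for maximin effects at individual distributions.

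Evaluating an honest interval separately at each parameter follows Cai, Low and Xia (2013). Measuring the loss by a factor in the sample size is customary in instance-optimal testing (Valiant and Valiant, 2017).

Several tools come from the single-source literature. Our debiasing weights are a variant of those of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). For dense loadings we adapt the rate, the thresholds and the sparse prior of Xie and Huang (2025, 2026), who build on Collier, Comminges and Tsybakov (2017) and Chhor, Mukherjee and Sen (2024). Undetectable sparse perturbations appear in Ingster, Tsybakov and Verzelen (2010) and Cai and Guo (2017, 2020). The new ingredients are the benchmark $I_n(P,K)$, an interval that attains it, and alternatives whose maximin effects reach its endpoints.

**Notations.** The vector $\mathbf e_j$ is the $j$-th basis vector, and $v_S$ is $v$ with its entries outside $S$ set to zero. The map $\operatorname{soft}(v,t)$ is entrywise soft thresholding at level $t$. The length of an interval is $\mathbf{Leng}(\cdot)$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $L$, $\alpha\in(0,1/2)$ and the model constant $M$ of Section 5.

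## 2 Maximin Effects: Identification and a Local Benchmark

### 2.1 A norm for the loading

Let $p\ge3$, and let the integer $s\ge1$ bound the number of nonzero rows of $B$. For $v\ne0$, define $\|v\|_\diamond$ as the unique $t>0$ satisfying
$$\sum_{j:v_j\ne0}v_j^2\exp\{-t^2/(sv_j)^2\}=t^2.\tag{4}$$
Set $\|0\|_\diamond=0$ and $\|z\|_*=\max\{v^\top z:\|v\|_\diamond\le1\}$.

**Lemma 1.** *The map $\|\cdot\|_\diamond$ is a norm, and it is nondecreasing in each $|v_j|$. Moreover, $\|v\|_\diamond\le\|v\|_2\le\|v\|_*$. If $|S|\le k$ and $z$ is $k$-sparse, then*
$$\|v_S\|_2^2\le(3+k/s^2)\|v\|_\diamond^2,\qquad \|z\|_*^2\le(3+k/s^2)\|z\|_2^2.$$

Thus $\|w\|_\diamond\asymp\|w\|_2$ for $s^2$-sparse loadings. For dense loadings it can be much smaller: the all-ones vector has $\|w\|_\diamond\le s\sqrt{\log p}$.

### 2.2 Nearly maximin vectors

We call $\gamma\in\Delta^L$ *$t$-active at $\beta$*, for the pair $(B,\Sigma)$, if
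$$b_l^\top\Sigma\beta\le\min_k b_k^\top\Sigma\beta+t\qquad\text{whenever }\gamma_l>0.$$
Every source with positive weight must then be nearly the worst source for $\beta$. This parallels well-supported approximate equilibria in games (Daskalakis, Goldberg and Papadimitriou, 2009). The first-order conditions of (2) read
$$\beta=\beta^*\iff \beta=B\gamma\text{ for some }\gamma\text{ that is $0$-active at }\beta.\tag{5}$$

We relax both requirements in (5), at different scales. Put
$$r=\min_{\gamma\in\Delta^L}\|B\gamma\|_2,\qquad \rho_n=\frac{s\log p}{n},\qquad \omega_n=\frac1{\sqrt n}+\rho_n,\qquad \tau_n=r\omega_n+\rho_n.$$
We usually omit the subscript $n$. Define the compact set
$$\mathcal B_n(K)=\{\beta:\ \|\beta-B\gamma\|_*\le K\omega_n\text{ for some }\gamma\text{ that is $K\tau_n$-active at }\beta\}$$
and the benchmark
$$I_n(P,K)=\Big[\min_{\beta\in\mathcal B_n(K)}w^\top\beta,\ \max_{\beta\in\mathcal B_n(K)}w^\top\beta\Big].\tag{6}$$
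For $m\le n$ we have $\omega_n\le\sqrt{m/n}\,\omega_m$ and $\tau_n\le\sqrt{m/n}\,\tau_m$. Hence
$$I_n(P,K)\subseteq I_m\big(P,K\sqrt{m/n}\big).\tag{7}$$

## 3 Statistical Inference Challenges: Instability and Cancellation

Two sources already show why $\Lambda$ cannot describe the difficulty. Take $\Sigma=\mathrm I$, $w=\mathbf e_1$ and
$$b_1=d\,\mathbf e_1+r\,\mathbf e_2,\qquad b_2=-d\,\mathbf e_1+r\,\mathbf e_2,\qquad d\ge K\omega.$$
Then $\Lambda=2\min\{d^2,r^2\}$ and $w^\top\beta^*=0$.

Let $\beta\in\mathcal B_n(K)$ have weight $\gamma$. If $\gamma_1>0$, activity gives $2d\beta_1\le K\tau$. If $\gamma_1=0$, then $\beta_1\le-d+K\omega\le0$. In both cases $\beta_1\le2d$. Conversely, every point between $b_1$ and $b_2$ with $2d|\beta_1|\le K\tau$ belongs to $\mathcal B_n(K)$. By symmetry, for fixed $K$,
$$\mathbf{Leng}\,I_n(P,K)\asymp\min\{d,\tau/d\}.$$
The table lists the resulting orders when $p\to\infty$ and $s\log p\le n^{1/3}$. Section 5 shows that the last column is the optimal length.

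| $(d,r)$ | $\Lambda$ | Bound (3) | Benchmark length |
|---|---|---|---|
| $(1,1)$ | $1$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $(n^{-1/6},1)$ | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-1/3}$ |
| $(1,n^{-1/6})$ | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-2/3}$ |
| $(n^{-1/4},1)$ | $n^{-1/2}$ | not applicable | $n^{-1/4}$ |
| $(\sqrt\rho,0)$ | $0$ | not applicable | $\sqrt{s\log p/n}$ |
| $(1,0)$ | $0$ | not applicable | $s\log p/n$ |

The second and third rows have the same spectrum of $\Gamma$. Similar sources make the problem harder. Opposite effects make it easier, because the error in the weights cancels the error in the coefficients. The interval of Guo (2024) accounts for these two errors separately, and each of its sampled intervals has length of order $\|w\|_2/\sqrt n$. An optimal interval must preserve the cancellation.

## 4 Inference Methods for Maximin Effects

We separate each $b_l$ into its projection on an estimated subspace of dimension at most $L$ and a remainder. The remainders affect the rewards only at order $\rho$, and they enter the target through one linear functional.

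Use $n$ observations from each sample, and split each source into three blocks of size $n_0=\lfloor n/3\rfloor$. Let $\lambda=A\sqrt{\log p/n}$. The constants $A,A',K_0$ below are chosen sufficiently large, in this order.

### 4.1 Initial estimation

**The subspace.** Compute the Lasso with penalty $\lambda$ on block 1 of source $l$. Obtain $\hat b_l$ by keeping its $s$ largest entries in absolute value. Let $U$ be the column space of $\hat B=(\hat b_1,\dots,\hat b_L)$, and let the columns $V_k$ of $V$ be an orthonormal basis of $U$. With $\hat\Sigma$ the target sample second moment matrix, put
$$G=V^\top\Sigma V,\quad H=\Sigma VG^{-1},\qquad \hat G=V^\top\hat\Sigma V,\quad \hat H=\hat\Sigma V\hat G^{-1}.$$
We use a pseudoinverse if necessary, and terms involving $V$ vanish if $U=\{0\}$. The $\Sigma$-orthogonal projection onto $U$ is $\Pi=VH^\top$. With $x_l=b_l-\hat b_l$ and $v=(\mathrm I-\Pi)^\top w=w-HV^\top w$, we have
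$$\Pi b_l=\hat b_l+VH^\top x_l,\qquad \zeta_l:=w^\top(\mathrm I-\Pi)b_l=v^\top x_l.\tag{8}$$

**Debiasing.** Let $(X,Y)$ be block $i\in\{2,3\}$ of source $l$. For $a\in\mathbb R^p$, let $u\in\mathbb R^{n_0}$ have the smallest Euclidean norm subject to
$$\|u\|_\infty\le A\|a\|_2,\qquad \|X^\top u/n_0-a\|_\infty\le\lambda\|a\|_2.\tag{9}$$
Set $u=0$ if (9) is infeasible. We estimate $a^\top x_l$ by $T_{l,i}(a)=u^\top(Y-X\hat b_l)/n_0$.

**The projections.** With $\hat H_k$ the columns of $\hat H$, define
$$\tilde b_l=\hat b_l+\sum_kV_k\,T_{l,2}\big(\operatorname{soft}(\hat H_k,\lambda)\big),\qquad \tilde B=(\tilde b_1,\dots,\tilde b_L).$$

**The remainders.** Let $\hat v=\operatorname{soft}(w-\hat HV^\top w,\ \lambda\|V^\top w\|_2)$. On its support put $\mu_j=\|\hat v\|_\diamond/(s|\hat v_j|)$, and define
$$S_l=\{j\in\operatorname{supp}\hat v:\ \mu_j\le1\text{ or }|T_{l,2}(\mathbf e_j)|>A'\omega\mu_j\},\qquad \hat\zeta_l=T_{l,3}(\hat v_{S_l}).$$

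### 4.2 Inference for $w^\top\beta^*$

Set
$$\hat\tau=\omega\min_{\gamma\in\Delta^L}\|\hat B\gamma\|_2+\rho,\qquad \hat R=\omega\|\hat v\|_\diamond+\rho\|V^\top w\|_2>0.$$

**Step 1: Plausible pairs.** Let $\mathcal F$ consist of all $(\gamma,\beta)\in\Delta^L\times U$ such that $\|\beta-\tilde B\gamma\|_2\le K_0\omega$ and $\gamma$ is $K_0\hat\tau$-active at $\beta$ for $(\tilde B,\hat\Sigma)$. This set contains $(\gamma,\tilde B\gamma)$ whenever $\gamma$ minimizes $\gamma^\top\tilde B^\top\hat\Sigma\tilde B\gamma$, so it is nonempty.

**Step 2: Aggregation.** Report
$$\mathrm{CI}_\alpha=\Big[\min_{\mathcal F}(w^\top\beta+\hat\zeta^\top\gamma)-K_0\hat R,\ \ \max_{\mathcal F}(w^\top\beta+\hat\zeta^\top\gamma)+K_0\hat R\Big].\tag{10}$$

The same $\beta$ appears in the activity constraint and in the objective, which preserves the cancellation of Section 3.

To compute an endpoint, fix a nonempty set of sources, require $\gamma$ to vanish outside it, and impose the activity inequalities on all its members. This is a second-order cone program in at most $2L$ variables, and there are $2^L-1$ such programs.

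## 5 Theoretical Justification

Fix $M\ge4$. Let $\mathcal P(s,M)$ be the class of distributions that satisfy (1) and the following conditions.

- **(C1)** For each source or target covariate vector $X$, the eigenvalues of $\mathbf EXX^\top$ lie in $[1/M,M]$, and $\mathbf E\exp\{(a^\top X)^2/M^2\}\le2$ for all unit vectors $a$. Each error satisfies $\mathbf E\exp(\epsilon^2/M^2)\le2$.
- **(C2)** The matrix $B$ has at most $s$ nonzero rows, and $\max_l\|b_l\|_2\le M$.

The lower bound also needs nondegenerate noise at the distribution where it is evaluated.

- **(C3)** In each source, $\mathbf E(\epsilon^2\mid X)\ge1/M$ and $\mathbf E(|\epsilon|^{2+1/M}\mid X)\le M$ almost surely.

These conditions follow from those of Guo (2024), with noise variances bounded away from zero, after multiplying $s$ by a constant and taking $M$ large.

The first theorem gives coverage and precision.

**Theorem 1.** *There are constants $A,A',K_0,C_0,C$, depending only on $(L,M,\alpha)$, such that the following hold for all $n\ge C_0s\log p$, $P\in\mathcal P(s,M)$ and $w\neq0$.*

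*(a) $P(w^\top\beta^*\in\mathrm{CI}_\alpha)\ge1-\alpha$.*

*(b) For every $K\ge1$, $\ P\{\mathrm{CI}_\alpha\subseteq I_n(P,K)\}\ge1-p^{-1}-CK^{-1/2}$.*

*(c) With probability at least $1-p^{-1}-C\{(s\log p)^{-1/2}+\sqrt\rho\}$,*
$$\mathbf{Leng}(\mathrm{CI}_\alpha)\le C\|w\|_\diamond\big(\omega+\min\{\sqrt\tau,\ \tau/\sqrt\Lambda\}\big).$$

Part (c) allows a direct comparison with (3). Under the conditions for (3), one may take $s=\lfloor\sqrt n/\log p\rfloor$ without knowing the true sparsity. With probability tending to one, the length is then at most
$$C\|w\|_2\min\{n^{-1/4},(n\Lambda)^{-1/2}\}.$$
Part (b) is the sharp statement, as the next theorem shows.

Call a possibly randomized closed interval $J$ a *competitor at $P$* if it has coverage at least $1-\alpha$ under every member of $\mathcal P(s,M)$ that has the same covariate laws as $P$. If the errors under $P$ are Gaussian and independent of the covariates, we require coverage only under those members that also keep these error laws. Every honest interval is a competitor. A competitor may be designed with knowledge of $P$ and may use any number of target observations.

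**Theorem 2.** *Fix $\eta>0$ and $0<\nu<1/2$. There are $\kappa>0$ and $s_0$, depending only on $(L,M,\eta,\nu)$, with the following property. Suppose that*
$$s_0\le s\le\min\{p^\nu,\ \sqrt m/\log p\}\tag{11}$$
*and that $P\in\mathcal P(s/2,M/2)$ satisfies (C3). Then, for every $w$ and every competitor $J$ at $P$ that uses $m$ observations per source,*
$$P\{I_m(P,\kappa)\subseteq J\}\ge1-2\alpha-\eta.$$

The factors $1/2$ leave room to perturb $P$ inside the model. Nothing is assumed about the relative positions of $b_1,\dots,b_L$ and $w$. The two theorems combine to give the main result.

**Theorem 3 (Instance optimality).** *Fix $\eta>0$ and $0<\nu<1/2$. There are $C_1$ and $s_0$, depending only on $(L,M,\alpha,\eta,\nu)$, with the following property. Suppose that (11) holds and $n\ge C_1m$. Then, for every $P\in\mathcal P(s/2,M/2)$ satisfying (C3), every $w\ne0$, and every competitor $J$ at $P$ that uses $m$ observations per source,*
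$$P(\mathrm{CI}_\alpha\subseteq J)\ge1-2\alpha-\eta.$$

No logarithmic factor is lost. The term $2\alpha$ arises because each end of $J$ may fall short with probability $\alpha$. Since $J$ may know the target law, unlabelled data beyond the order of the source sample size are worth at most a constant factor in labelled data.

One might hope to compare lengths at equal sample sizes. The next result rules this out for every procedure. Let $\mathcal P_G\subset\mathcal P(s,M)$ be the submodel with $N(0,\mathrm I)$ covariates and independent $N(0,1)$ errors.

**Proposition 2.** *Let $L=2$, $w=\mathbf e_1$, $p=n$, and fix $s\ge4$. There is $c>0$ such that, for large $n$, there are $P_\pm\in\mathcal P_G\cap\mathcal P(s/2,M/2)$ and intervals $J_\pm$, honest over $\mathcal P_G$, with the following property. Every interval $J$ that is honest over $\mathcal P_G$ satisfies*
$$P_\pm\{\mathbf{Leng}(J)>n^{1/7}\,\mathbf{Leng}(J_\pm)\}\ge c$$
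*for at least one sign. Here all intervals use $n$ observations per source.*

## 6 Conclusion and Discussions

Up to a constant factor in the sample size, the uncertainty about a maximin effect is described by relaxing its first-order conditions at the two scales $\omega_n$ and $\tau_n$. This single description covers boundary weights, similar sources, singular Gram matrices and cancelling effects.

The constants in (10) are not optimized, and practical use would call for a data-driven calibration. Theorem 1 remains valid when $s\log p\gg\sqrt n$ or $s\ge\sqrt p$, but we do not claim optimality in those regimes. The best dependence of $C_1$ on $L$ is also left open.

# Supplement

Section A treats the norm and the initial estimators. Sections B and C prove the theorems, and Section D proves Proposition 2.

## A Preliminary Results

### A.1 Proof of Lemma 1

The function $x^2e^{-1/x^2}$, extended by zero at zero, is even and has second derivative $(2+2x^{-2}+4x^{-4})e^{-1/x^2}>0$ for $x\ne0$. Hence $\psi(x)=x^2e^{-1/(sx)^2}$ is convex and strictly increasing in $|x|$. Equation (4) reads $\sum_j\psi(v_j/t)=1$, so it defines the Luxemburg norm of $\psi$, which is monotone. It also gives $t\le\|v\|_2$, and duality gives $\|v\|_2\le\|v\|_*$.

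Coordinates in $S$ with $|v_j|\le t/s$ contribute at most $kt^2/s^2$ to $\|v_S\|_2^2$. By (4), the other coordinates contribute at most $et^2$. The last claim follows from $v^\top z\le\|v_{\operatorname{supp}z}\|_2\|z\|_2$. ∎

### A.2 Accuracy of the initial estimators

Define
$$Z=1+\frac{\|\hat G-G\|_2}{\omega}+\max_l\frac{\|\tilde b_l-\Pi b_l\|_2}{\omega}+\max_l\frac{|\hat\zeta_l-\zeta_l|}{\hat R}.$$

**Proposition 1.** *Under the conditions of Theorem 1, there is an event $\mathcal G$ with $P(\mathcal G)\ge1-\alpha/p$ and $\mathbf E(Z\mathbf 1_{\mathcal G})\le C$. On $\mathcal G$, the eigenvalues of $\hat G$ lie in $[1/(2M),2M]$, and*
$$\max_l\|x_l\|_2\le C\sqrt\rho,\qquad \|\hat v\|_\diamond\le\|v\|_\diamond.$$
*The constants do not depend on $K_0$.*

*Proof.* The event $\mathcal G$ is the intersection of the high probability events in Steps 1–3. Its probability is as claimed when $A$ and then $C_0$ are large.

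**Step 1: The Lasso.** We use the following consequence of Rudelson and Zhou (2013, Theorem 6). Under (C1) and $n\ge C_0s\log p$, with probability at least $1-2e^{-cn}$ a block design satisfies $\|Xa\|_2^2\ge cn\|a\|_2^2$ whenever $\|a_{S^c}\|_1\le3\|a_S\|_1$ for some $|S|\le s$. Bernstein's inequality gives $\|X^\top\epsilon/n_0\|_\infty\le\lambda/2$ with probability at least $1-2p^{1-cA^2}$.

On these events the Lasso has Euclidean error at most $C\lambda\sqrt s$ (Bickel, Ritov and Tsybakov, 2009). Passing to a best $s$-sparse approximation at most doubles the error. Since $x_l$ is $2s$-sparse,
$$\|x_l\|_2\le C\sqrt\rho,\qquad \lambda\|x_l\|_1\le C\rho.\tag{12}$$

**Step 2: The target sample.** The matrix $V$ is independent of this sample, so $\mathbf E\|\hat G-G\|_2\le C/\sqrt n$. By Bernstein's inequality, all entries of $(\hat\Sigma-\Sigma)V$ and $\hat G-G$ are at most a small constant times $\lambda$ in absolute value, except with probability $Cp^{1-cA^2}$. This gives the eigenvalue bounds. The identity
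$$\hat H-H=(\hat\Sigma-\Sigma)V\hat G^{-1}+\Sigma V(\hat G^{-1}-G^{-1})$$
then shows that each row of $\hat H-H$ has Euclidean norm at most $\lambda$.

If $|y-a|\le t$, then $|\operatorname{soft}(y,t)|\le|a|$ and $|\operatorname{soft}(y,t)-a|\le2t$. Therefore
$$\begin{aligned}&\|\operatorname{soft}(\hat H_k,\lambda)\|_2\le C,&&\|\operatorname{soft}(\hat H_k,\lambda)-H_k\|_\infty\le2\lambda,\\&\|\hat v\|_\diamond\le\|v\|_\diamond,&&\|\hat v-v\|_\infty\le2\lambda\|V^\top w\|_2.\end{aligned}\tag{13}$$

**Step 3: Feasibility of (9).** For a source covariate $X_1$ and a unit vector $y$, Hölder's inequality gives
$$\mathbf E|y^\top X_1|\ge\{\mathbf E(y^\top X_1)^2\}^{3/2}/\{\mathbf E(y^\top X_1)^4\}^{1/2}\ge c.$$
The left side is the support function of the convex set $\{\mathbf Ef(X_1)X_1:|f|\le1\}$. This set therefore contains the open ball of radius $c$. Hence, for each $a$, some $f$ satisfies $|f|\le C\|a\|_2$ and $\mathbf Ef(X_1)X_1=a$.

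The sub-Gaussian tail bound shows that $u_i=f(X_i)$ satisfies (9), except with probability $2p^{1-cA^2}$. We use at most $L(p+L+1)$ loadings, and each is independent of the block on which it is used. A union bound covers them all.

**Step 4: The noise.** Fix $a$ and write $W_{l,i}(a)=u^\top\epsilon/n_0$. The function $\varphi(y)=e^y-y$ increases on $[0,\infty)$ and satisfies $\varphi(y)\le\varphi(|y|)$. Since $u$ depends only on the design and the errors have conditional mean zero,
$$\mathbf E(e^{tu^\top\epsilon}\mid X)\le\prod_{k=1}^{n_0}\mathbf E\{\varphi(A|t|\|a\|_2|\epsilon_k|)\mid X_k\}.$$
The factors on the right are independent. Also $\mathbf E\varphi(y|\epsilon_k|)\le e^{Cy^2}$ for $y\ge0$, by $\varphi(x)\le e^{x^2}$ for small $y$ and $\varphi(x)\le e^x$ for large $y$. Chernoff's bound gives
$$P\{|W_{l,i}(a)|>Cy\|a\|_2/\sqrt n\}\le2e^{-y^2},\qquad y\ge0.\tag{14}$$
On $\mathcal G$, (9) and (12) give
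$$|T_{l,i}(a)-a^\top x_l-W_{l,i}(a)|\le C\rho\|a\|_2\tag{15}$$
for each loading used. Combining (8) with (12)–(15) yields $\mathbf E(\|\tilde b_l-\Pi b_l\|_2\mathbf 1_{\mathcal G})\le C\omega$.

**Step 5: The remainders.** Condition on the first blocks and the target sample. Put $t=\|\hat v\|_\diamond$, $S^0=\operatorname{supp}x_l$ and $W_j=W_{l,2}(\mathbf e_j)$. All indices below range over $\operatorname{supp}\hat v$. If $A'$ is large, (15) shows that on $\mathcal G$,
$$S_l\subseteq S^+:=S^0\cup\{j:\mu_j\le1\}\cup\{j:|W_j|>A'\omega\mu_j/2\}.$$
By (14), an index outside $S^0$ belongs to $S^+$ with probability at most $e^{1-\mu_j^2}$. Lemma 1 and (4) give $\mathbf E\|\hat v_{S^+}\|_2^2\le Ct^2$. Applying (14) and (15) to block 3, we obtain
$$\mathbf E\big(|\hat\zeta_l-\hat v_{S_l}^\top x_l|\mathbf 1_{\mathcal G}\big)\le C\omega t.$$

On $\mathcal G$, the omitted coordinates contribute
$$|(\hat v-\hat v_{S_l})^\top x_l|\le\sum_{j\in S^0:\,\mu_j>1}|\hat v_j|\,(A'\omega\mu_j+C\rho+|W_j|).$$
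There are at most $2s$ terms, and in each $|\hat v_j|\le|\hat v_j|\mu_j=t/s$. The sum therefore has expectation at most $C\omega t$. Finally, (12) and (13) give $|(\hat v-v)^\top x_l|\le C\rho\|V^\top w\|_2$.

Thus the conditional expectation of $|\hat\zeta_l-\zeta_l|\mathbf 1_{\mathcal G}$ is at most $C\hat R$. Since $\hat R$ is fixed under the conditioning, the proof is complete. ∎

## B Proof of Theorem 1

We work on $\mathcal G$. Vectors in $U$ are $Ls$-sparse, so $\|\cdot\|_*$ and $\|\cdot\|_2$ are equivalent on $U$. We also have
$$\|\Pi\|_2\le M,\qquad \|(\mathrm I-\Pi)b_l\|_2\le C\sqrt\rho,\qquad \omega\le2\sqrt\rho\le2\sqrt\tau.$$
Since $|\hat\tau-\tau|\le C\omega\sqrt\rho\le C\rho$ and both quantities are at least $\rho$, we have $\hat\tau\asymp\tau$.

For $(\gamma,\beta)\in\Delta^L\times U$, define $\beta^+=\beta+(\mathrm I-\Pi)B\gamma$. Orthogonality gives $b_l^\top\Sigma\beta^+=(\Pi b_l)^\top\Sigma\beta+O(\rho)$. Moreover, $w^\top\beta^+=w^\top\beta+\zeta^\top\gamma$. Hence
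$$|b_l^\top\Sigma\beta^+-\tilde b_l^\top\hat\Sigma\beta|\le C(Z\omega\|\beta\|_2+\rho),\qquad |w^\top\beta^+-w^\top\beta-\hat\zeta^\top\gamma|\le Z\hat R.\tag{16}$$
So far the constants do not depend on $K_0$.

### B.1 Coverage property: proof of (a)

Take $(\gamma,\beta)=(\gamma^*,\Pi\beta^*)$. Then $\beta^+=\beta^*$, $\|\beta\|_2\le Cr$ and $\|\beta-\tilde B\gamma\|_2\le Z\omega$. By (5) and (16), $\gamma$ is $CZ\hat\tau$-active at $\beta$ for $(\tilde B,\hat\Sigma)$.

Thus, when $K_0\ge CZ$, the pair belongs to $\mathcal F$ and the interval covers $w^\top\beta^*$. By Markov's inequality, the failure probability is at most $\alpha/p+C/K_0$. This is below $\alpha$ for large $K_0$. We now fix $K_0$ and absorb it into the constants.

### B.2 Precision property: proof of (b)

Take $(\gamma,\beta),(\gamma',\beta')\in\mathcal F$ and put $g=\gamma-\gamma'$. The entries of $g$ sum to zero, and $g_l>0$ implies $\gamma_l>0$. Activity therefore gives
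$$(\tilde Bg)^\top\hat\Sigma\beta\le K_0\hat\tau\|g\|_1/2.$$
The same bound holds for $-(\tilde Bg)^\top\hat\Sigma\beta'$. Add the two bounds and use $\|\beta-\beta'-\tilde Bg\|_2\le2K_0\omega$ to get
$$\|\tilde Bg\|_2^2\le C\big(\omega\|\tilde Bg\|_2+\tau\|g\|_1\big).\tag{17}$$

Choose $\gamma'$ to minimize $\gamma'^\top\tilde B^\top\hat\Sigma\tilde B\gamma'$, and let $\beta'=\tilde B\gamma'$. Then $\|\beta'\|_2\le C(r+Z\omega)$. By (17), every $(\gamma,\beta)\in\mathcal F$ satisfies $\|\beta\|_2\le C(r+Z\sqrt\tau)$, and so $\omega\|\beta\|_2\le CZ\tau$.

By (16), $\gamma$ is $CZ^2\tau$-active at $\beta^+$ for $(B,\Sigma)$. Also $\beta^+-B\gamma=\beta-\Pi B\gamma$ lies in $U$, so $\|\beta^+-B\gamma\|_*\le CZ\omega$.

It remains to accommodate the margin $K_0\hat R$. Choose $z_0$ with $\|z_0\|_*\le1$ and $v^\top z_0=\|v\|_\diamond$. Choose $z_1\in U$ with $\|z_1\|_2\le1$ and $w^\top z_1=\|V^\top w\|_2$. The vector $f=\omega(\mathrm I-\Pi)z_0+\rho z_1$ satisfies
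$$w^\top f\ge\hat R,\qquad \|f\|_*\le C\omega,\qquad |b_l^\top\Sigma f|\le C(\omega\sqrt\rho+\rho)\le C\rho.$$
The second bound uses $\|\Pi z_0\|_*\le C\|z_0\|_2\le C$. The third uses $b_l^\top\Sigma(\mathrm I-\Pi)z_0=\{(\mathrm I-\Pi)b_l\}^\top\Sigma z_0$.

Both vectors $\beta^+\pm(K_0+Z)f$ therefore lie in $\mathcal B_n(CZ^2)$. By (16), their inner products with $w$ bracket $w^\top\beta+\hat\zeta^\top\gamma\pm K_0\hat R$. Hence $\mathrm{CI}_\alpha\subseteq I_n(P,CZ^2)$ on $\mathcal G$, and Markov's inequality proves (b).

### B.3 Proof of (c)

The event $\mathcal G\cap\{Z\omega\le\sqrt\rho\}$ has the stated probability. On it, Lemma 1 gives $\|V^\top w\|_2+\|v\|_\diamond\le C\|w\|_\diamond$. Consequently,
$$\hat R\le C\omega\|w\|_\diamond,\qquad |\hat\zeta_l|\le\|v\|_\diamond\|x_l\|_*+Z\hat R\le C\sqrt\rho\,\|w\|_\diamond,\qquad \|\tilde b_l-b_l\|_2\le C\sqrt\rho.$$

Take the two pairs that attain the extrema in (10), define $g$ as in (17), and put $y=\|\tilde Bg\|_2+\sqrt\rho\|g\|_1$. The length is at most $C\|w\|_\diamond(\omega+y)$. By (17) and $\rho\|g\|_1^2\le2\tau\|g\|_1$,
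$$y^2\le C(\omega y+\tau\|g\|_1).$$
Now $\|g\|_1\le2$ and $\sqrt\Lambda\,\|g\|_1\le C\|Bg\|_2\le Cy$. Substituting each of these bounds proves (c). ∎

## C Proofs of Theorems 2 and 3

### C.1 Perturbing an arbitrary distribution

**Lemma 2.** *Let $P$ be as in Theorem 2. For every $D\in\mathbb R^{p\times L}$ with $\|D\|_F\le c$, there is a distribution $P_D$ that satisfies (C1), has coefficient matrix $B+D$, and has the covariate laws of $P$. In the Gaussian case it also has the error laws of $P$.*

*Let $(D_1,D_2,D_3)$ be a finitely valued random triple whose sum $D$ satisfies $\|D\|_F\le c$ and $m\|D\|_F^4\le a$. With primes denoting an independent copy, the laws of samples with $m$ observations per source satisfy*
$$\mathrm{TV}(\mathbf E P_D^m,P^m)\le Ca+\Big\{e^{Ca}\,\mathbf E\exp\Big(Cm\sum_{i=1}^3\operatorname{tr}D_i^\top D_i'\Big)-1\Big\}^{1/2}.$$

*Proof.* Consider one source, with coefficient $b$ and perturbation $\delta$. Let $\bar\epsilon=\epsilon\mathbf 1\{|\epsilon|\le(2M^2)^M\}$. By (C3), $\mathbf E(\bar\epsilon^2\mid X)\ge1/(2M)$. Thus
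$$\phi=\{\bar\epsilon-\mathbf E(\bar\epsilon\mid X)\}/\mathbf E(\bar\epsilon^2\mid X)$$
satisfies $\mathbf E(\phi\mid X)=0$, $\mathbf E(\phi\epsilon\mid X)=1$ and $|\phi|\le C_\phi$, for a constant $C_\phi\ge1$.

Put $t=X^\top\delta$ and $\bar t=t\mathbf 1\{|t|\le1/(10C_\phi)\}$. Given $X$, draw $\epsilon^0$ with density $1+\bar t\phi$ relative to the conditional law of $\epsilon$, and set
$$Y=X^\top(b+\delta)+(\epsilon^0-\bar t).$$
The new error has conditional mean zero. Since $\mathbf E\exp(4\epsilon^2/M^2)\le2$, it satisfies
$$\mathbf E\exp\{(\epsilon^0-\bar t)^2/M^2\}\le1.1\sqrt2\,e^{0.02}<2.$$
This defines $P_D$.

Replacing $Y$ by $X^\top b+\epsilon^0$ changes an observation with probability at most $P(t\ne\bar t)\le C\|\delta\|_2^4$. This costs at most $Ca$ in total variation. After the replacement, the likelihood ratio of one observation is $1+\bar t\phi$. Since $|tt'-\bar t\bar t'|\le C|tt'|(t^2+t'^2)$,
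$$\mathbf E_P(1+\bar t\phi)(1+\bar t'\phi)\le\exp(\delta^\top F\delta'+Ca/m),\qquad F=\mathbf E(\phi^2XX^\top)\preceq C\,\mathrm I.\tag{18}$$

In the Gaussian case, simply shift the coefficient. The corresponding cross moment is $\mathbf E\exp(tt'/\sigma^2)$. It obeys the bound (18) with $F=\mathbf EXX^\top/\sigma^2$, because $e^y\le1+y+y^2e^{|y|}$ and $\|D\|_F$ is small.

Multiply (18) over observations and sources. The second moment of the mixture likelihood ratio is at most $e^{Ca}\mathbf E\exp(m\,\mathbf d^\top\mathbf F\mathbf d')$, where $\mathbf d$ stacks the entries of $D_1,D_2,D_3$ and $0\preceq\mathbf F\preceq C\,\mathrm I$. For every $k\ge1$,
$$\mathbf E(\mathbf d^\top\mathbf F\mathbf d')^k=(\mathbf E\mathbf d^{\otimes k})^\top\mathbf F^{\otimes k}(\mathbf E\mathbf d^{\otimes k})\le C^k\,\mathbf E(\mathbf d^\top\mathbf d')^k.$$
Sum the exponential series and use $\mathrm{TV}\le\sqrt{\chi^2}$. ∎

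### C.2 Proof of Theorem 2

In this proof $\rho,\omega,\tau$ refer to the sample size $m$. By (11),
$$m\omega^2\le4,\qquad \omega^2\le4\rho,\qquad m\rho^2\le1.$$
Fix a small $\eta_1>0$, depending only on $\eta$. Constants may depend on $\eta_1$ and $\nu$, but not on $\kappa$ or $s_0$.

Write $\langle x,y\rangle=x^\top\Sigma y$. Here $\Pi$ denotes the projection, orthogonal for this inner product, onto the column space of the true matrix $B$. Put $v=(\mathrm I-\Pi)^\top w$.

Let $\beta=B\gamma+z\in\mathcal B_m(\kappa)$ attain the upper endpoint of $I_m(P,\kappa)$, with $\|z\|_*\le\kappa\omega$ and $\gamma$ being $\kappa\tau$-active at $\beta$. We construct a mixture, close to $P$, of distributions whose targets are all at least $w^\top\beta$.

**Step 1: A sparse substitute for $z$.** If $v=0$, set $\delta=0$ and omit the variables $N_j$ below. Otherwise let $t=\|v\|_\diamond$ and, on the support of $v$, define
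$$\mu_j=\frac{t}{s|v_j|},\qquad \pi_j=\frac{e^{-\mu_j^2}}{8s\mu_j^2}.$$
Equation (4) gives
$$\sum_j\pi_j=\frac s8,\qquad \sum_j\mu_j^2\pi_j^2e^{\mu_j^2}=\frac1{64},\qquad \mu_j^2\pi_j\le e^{-\mu_j^2}.\tag{19}$$
Splitting the indices at $\mu_j^2=\log p$ also gives $\sum_j\mu_j^2\pi_j\le1+s\log p$.

Let $N_j=\pi_j$ if $\pi_j\ge1$, and otherwise let the $N_j$ be independent Bernoulli$(\pi_j)$ variables. Define
$$\delta_j=16\kappa\omega\operatorname{sign}(v_j)\mu_jN_j,$$
with $\delta_j=0$ off the support of $v$. By Chebyshev's inequality, $s/16\le\sum_jN_j\le s/4$ with probability at least $1-32/s$. In that case
$$\|\delta\|_0\le s/4,\qquad v^\top\delta=\frac{16\kappa\omega t}{s}\sum_jN_j\ge\kappa\omega t\ge v^\top z.\tag{20}$$

The bounds above imply $\mathbf E\|\delta\|_2^2\le C\kappa^2\rho$. They also bound $\|\mathbf E\delta\|_2^2$ and every $\operatorname{Var}\delta_j$ by $C\kappa^2/m$. Since $\Pi$ has bounded norm and rank at most $L$, it follows that $\mathbf E\|\Pi\delta\|_2^2\le C\kappa^2/m$. Finally, for $0\le y\le1$, the inequality $e^{y\mu^2}-1\le y\mu^2e^{\mu^2}$ and (19) give
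$$\mathbf E\exp\Big(y\sum_j\mu_j^2N_jN_j'\Big)\le e^{y/64}.\tag{21}$$

**Step 2: A hidden direction.** Independently, draw a uniform subset $S\subset\{1,\dots,p\}$ of size $k=\lfloor s/4\rfloor$, and let $u=k^{-1/2}\mathbf 1_S$. For any $x$, $\mathbf E(x^\top u)^2\le\mathbf E\|x_S\|_2^2=k\|x\|_2^2/p$.

By Markov's inequality, for large $s_0$ there is an event $\mathcal E$ of probability at least $1-\eta_1$ on which $\|\delta\|_0\le s/4$, $v^\top\delta\ge v^\top z$, and
$$\|\delta\|_2\le C\kappa\sqrt\rho,\qquad \|\Pi\delta\|_2\le C\kappa/\sqrt m,\qquad \|\Pi u\|_2^2\le Cs/p\le1/4.\tag{22}$$
The last inequality uses $s/p\le1/s_0$. We condition $(\delta,u)$ on $\mathcal E$.

Choose $h=\pm\sqrt{\kappa\rho}$ so that $h\,v^\top u\ge0$. Set
$$f=\Pi z+(\mathrm I-\Pi)(\delta+hu),\qquad \beta^\circ=B\gamma+f.$$
Then $\Pi\beta^\circ=\Pi\beta$, and
$$w^\top\beta^\circ-w^\top\beta=v^\top\delta+h\,v^\top u-v^\top z\ge0.\tag{23}$$

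**Step 3: Making $\beta^\circ$ an exact maximin effect.** Put
$$a_l=\langle b_l,\beta\rangle=\langle b_l,\beta^\circ\rangle,\qquad g_l=\big(\min_ja_j+\kappa\tau-a_l\big)_+\in[0,\kappa\tau].$$
Because $\gamma$ is $\kappa\tau$-active, $a_l+g_l$ attains its minimum over $l$ at every index with $\gamma_l>0$. For any $y$ with $\langle y,\beta^\circ\rangle\ne0$, define the columns of $B^\circ$ by
$$b_l^\circ=b_l+f+(g_l-g^\top\gamma)\frac{y}{\langle y,\beta^\circ\rangle}.\tag{24}$$
Then $B^\circ\gamma=\beta^\circ$. Moreover, $\langle b_l^\circ,\beta^\circ\rangle$ equals $a_l+g_l$ plus a quantity that does not depend on $l$. By (5), $\beta^\circ$ is the maximin effect of $B^\circ$.

We choose $y$ according to the larger term of $\tau=r\omega+\rho$.

- If $r\omega\ge\rho$, take $y=\Pi\beta$. Then $r\ge\omega/4$, so $\|y\|_2\ge r-C\kappa\omega\ge r/2$ for small $\kappa$. Since $\langle y,\beta^\circ\rangle=\langle y,y\rangle$, the last term of (24) has norm at most $C\kappa\tau/r\le C\kappa\omega$. It lies in the column space of $B$.
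- If $r\omega<\rho$, take $y=(\mathrm I-\Pi)u$. By (22), $|\langle y,\beta^\circ\rangle|=|h\langle y,y\rangle+\langle y,\delta\rangle|\ge c\sqrt{\kappa\rho}$ for small $\kappa$. Since $\tau\le2\rho$, the coefficient of $y$ in (24) is at most $C\sqrt{\kappa\rho}$ in absolute value.

In both cases
$$b_l^\circ-b_l=\delta+h_lu+\xi_l,\qquad |h_l|\le C\sqrt{\kappa\rho},\tag{25}$$
where $\xi_l$ lies in the column space of $B$ and
$$\|\xi_l\|_2^2\le C(\kappa^2/m+\kappa\rho s/p)\le C\kappa/m.$$
The last step uses $s^2\log p\le Cp$.

Thus $B^\circ$ has at most $s/2+s/4+s/4$ nonzero rows, and $D=B^\circ-B$ satisfies $\|D\|_F^2\le C\kappa\rho$. For small $\kappa$, we have $P_D\in\mathcal P(s,M)$ and $m\|D\|_F^4\le C\kappa^2$.

**Step 4: Indistinguishability.** Apply Lemma 2 with $D_1,D_2,D_3$ given by the three terms of (25). Its exponent is at most
$$C\kappa^2\sum_j\mu_j^2N_jN_j'+C\kappa\log p\,|S\cap S'|+C\kappa.$$
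Removing the conditioning on $\mathcal E$ costs a factor of at most $(1-\eta_1)^{-2}$ in the expectation. The two random terms are then independent, and (21) controls the first.

For the second, $S'$ contains any given set of $j$ indices with probability at most $(k/p)^j$. With $y=C\kappa\log p$, expanding the product over $S$ gives
$$\mathbf Ee^{y|S\cap S'|}\le\{1+(e^y-1)k/p\}^k\le\exp(C\kappa\,p^{2\nu-1+C\kappa}\log p)\le e^{C'\kappa}$$
for small $\kappa$. The total variation distance between the mixture and $P^m$ is therefore at most
$$C\kappa^2+\{(1-\eta_1)^{-2}e^{C\kappa}-1\}^{1/2}.$$
This is below $\eta/2$ if we choose first $\eta_1$ and then $\kappa$ small. Target observations and independent randomization do not change the distance.

By (23), a competitor satisfies $\sup J\ge w^\top\beta$ with probability at least $1-\alpha$ under every component of the mixture. Under $P$, this event has probability at least $1-\alpha-\eta/2$. Replacing $w$ by $-w$ treats the lower endpoint, and a union bound completes the proof. ∎

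### C.3 Proof of Theorem 3

Apply Theorem 2 with $\eta/2$ in place of $\eta$ to obtain $\kappa$. Choose $K$, and enlarge $s_0$, so that the failure probability in Theorem 1(b) is at most $\eta/2$. This is possible because $p\ge s_0^2$.

Take $C_1=\max\{1,C_0,K^2/\kappa^2\}$. Then $n\ge C_0s\log p$, so Theorem 1 applies. By (7), with probability at least $1-2\alpha-\eta$,
$$\mathrm{CI}_\alpha\subseteq I_n(P,K)\subseteq I_m(P,\kappa)\subseteq J.\qquad∎$$

## D Proof of Proposition 2

Let $d=n^{-1/3}$, and let $P_x\in\mathcal P_G$ have coefficients
$$b_1=d\,\mathbf e_1+(1-x/\sqrt{2n})\,\mathbf e_2,\qquad b_2=-d\,\mathbf e_1+(1+x/\sqrt{2n})\,\mathbf e_2.$$
Take $P_\pm=P_{\pm1}$, and let $B_+$ be the coefficient matrix of $P_+$. Write $\Phi$ for the standard normal distribution function and $z_a$ for its upper $a$-quantile. The one-sided normal test is strictly more powerful than the two-sided test, so we can fix $\alpha'<\alpha$ with
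$$\Phi(1-z_{\alpha'})>q:=\Pr\{|N(1,1)|>z_{\alpha/2}\}.$$

**The tailored intervals.** By (12), $\|\hat B-B\|_F\le C_2\sqrt\rho$ with probability $1-o(1)$, uniformly over $\mathcal P_G$, for some constant $C_2$. Define
$$T=\frac1{\sqrt{2n}}\sum_{i=1}^n\Big\{X_{i2}^{(2)}(Y_i^{(2)}-X_{i2}^{(2)})-X_{i2}^{(1)}(Y_i^{(1)}-X_{i2}^{(1)})\Big\}.$$
Let $J_+=[d-2C_2\sqrt\rho,\ d+2C_2\sqrt\rho]$ if $\|\hat B-B_+\|_F\le C_2\sqrt\rho$ and $T>z_{\alpha'}$. Otherwise let $J_+=\mathbb R$.

If $\|B-B_+\|_F>2C_2\sqrt\rho$, the bounded interval is reported with probability $o(1)$. Otherwise both columns of $B$ are within $O(d)$ of $\mathbf e_2$. Then $T-\sqrt{n/2}\,(b_{2,2}-b_{1,2})$ converges uniformly to $N(0,1)$, by the Berry–Esseen theorem. If $\beta^*=b_1$, the bounded interval covers. If not, (5) gives
$$0>(b_2-b_1)^\top b_1=b_{2,2}-b_{1,2}+O(d^2).$$
Since $\sqrt n\,d^2\to0$, the event $T>z_{\alpha'}$ then has probability at most $\alpha'+o(1)$.

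Hence $J_+$ is honest for large $n$. Under $P_+$, its length is $4C_2\sqrt\rho$ with probability tending to $\Phi(1-z_{\alpha'})$. Define $J_-$ symmetrically.

**An arbitrary honest interval.** As $x$ ranges over $[-2n^{-1/6},2n^{-1/6}]$, the target moves continuously from $-d$ to $d$. Over this range, the sample laws are within $o(1)$ of that of $P_0$ in total variation. Therefore $P_0(t\notin J)\le\alpha+o(1)$, uniformly for $|t|\le d$.

Integrating over $t$ shows that the event $E=\{\mathbf{Leng}(J)\le d/\log n\}$ has $P_0(E)\le\alpha+o(1)$. Under $P_0$, the log likelihood ratios of $P_\pm$ are $\pm T-1/2+o_P(1)$. The Neyman–Pearson lemma, applied to the equal mixture of the two sample laws, gives
$$\tfrac12\{P_+(E)+P_-(E)\}\le q+o(1).$$

For one of the signs, with probability at least $\Phi(1-z_{\alpha'})-q-o(1)$, the interval $J$ is therefore longer than $d/\log n$ while $J_\pm$ has length $O(\sqrt{\log n/n})$. The ratio of these lengths exceeds $n^{1/7}$ for large $n$. ∎
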